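# Maximum Halfspace Depth and the Distance from Symmetry

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A dataset which is close to a symmetric distribution in the halfspace metric has a point of depth close to $n/2$. We study the converse, for datasets in general position in a fixed dimension $d$. Symmetry means angular symmetry about an arbitrary center, which is the property that depth 1/2 characterizes for continuous distributions.

In the plane, if the maximum depth falls short of $n/2+1$ by $\varepsilon n$, the data are within $O(\sqrt\varepsilon)$ of a symmetric distribution, and this order is attained. In every dimension $d\ge3$ the converse is false: there are datasets of maximum depth at least $n/2-d-1$ whose distance from every symmetric distribution is at least $1/36-1/n$.

The converse is restored by taking into account the ratio $\kappa$ of the largest to the smallest volume of a simplex spanned by the data. The distance from symmetry tends to zero whenever $\varepsilon(\log2\kappa)^q$ does, where $q=2\lfloor(d-1)/2\rfloor$. For $d\ge3$, no smaller exponent has this property.

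**AMS Subject Classification.** Primary 62H05. Secondary 62G35, 52C45.

**Key Words and Phrases.** Halfspace depth. Angular symmetry. Halfspace distance. Stability. Cuttings.

## 1. Introduction

In 1987, Donoho and Gasko drew attention to a link between symmetry and the notion of depth due to Tukey (1975). Let $X=\{X_1,\dots,X_n\}$ be a dataset in $R^d$, with empirical distribution $P_n$. Then $depth(x;X)$ is the least number of data points in a closed halfspace containing $x$, and we write
$$k^*(X)=\max_x depth(x;X).$$
The analog of depth for a distribution $P$ is $\Pi(x)$, the infimum of $P(H)$ over closed halfspaces $H$ containing $x$. Distributions are compared in the halfspace metric
$$\mu_H(P,Q)=\sup_H|P(H)-Q(H)|.$$
Donoho and Gasko (1987, section 2; see also 1992) observed that if $P_n$ is within $\delta$ of a centrosymmetric distribution, then $k^*(X)\ge n(1/2-\delta)$. Through this inequality, near symmetry gives the deepest point a breakdown point of about 1/3.

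Can the implication be reversed? Sliding data along rays from a point leaves the depth of that point unchanged, so centrosymmetry must first be relaxed. Following Liu (1990), call $Q$ *angularly symmetric* about $z$ if $Q(z+K)=Q(z-K)$ for every Borel cone $K$ with apex 0. Rousseeuw and Struyf (2004), extending work of Zuo and Serfling (2000), proved that $P$ is angularly symmetric about $z$ exactly when $\Pi(z)=1/2+P(\{z\})/2$. For continuous distributions, then, depth 1/2 and angular symmetry are the same thing.

This theorem concerns exact equality, and says nothing about a depth which is merely close to 1/2. To pose the quantitative question, define the *distance from symmetry*
$$\Delta(P)=\inf\{\mu_H(P,Q):\ Q\text{ is angularly symmetric about some point}\},\tag{1.1}$$
put $\Delta(X)=\Delta(P_n)$, and define the *depth deficit*
$$\varepsilon(X)=\frac12-\frac{k^*(X)-1}{n}.\tag{1.2}$$
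Both are affine invariant. We consider datasets in *general position*: $n>d$, and no hyperplane contains more than $d$ of the points. For these $k^*\le\lceil n/2\rceil$, so that $\varepsilon\ge1/(2n)$.

Does small $\varepsilon$ force small $\Delta$? In the plane it does, and the worst-case order of $\Delta$ is $\sqrt\varepsilon$. In dimension 3 and higher it does not: $\Delta$ can stay bounded away from zero while $\varepsilon$ is of order $1/n$. Such datasets must involve a very wide range of scales, and we determine how wide. For a dataset in general position, define the *spread*
$$\kappa(X)=\frac{\text{largest volume of a simplex on }d+1\text{ data points}}{\text{smallest such volume}},\tag{1.3}$$
another affine invariant. For $d\ge3$, the threshold for the converse is at $\varepsilon\asymp(\log\kappa)^{-q}$, where $q=2\lfloor(d-1)/2\rfloor$.

### Contents of Paper

Section 2 treats the plane. Section 3 gives the counterexample in higher dimensions. Section 4 gives a converse in terms of the spread, and shows that its logarithmic factor is sharp. Section 5 discusses related work and open questions. The proofs are collected in section 6.

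Throughout, $d\ge2$, and $c$ and $C$ denote positive constants depending only on $d$.

## 2. Depth and Symmetry in the Plane

The observation of Donoho and Gasko extends at once to angular symmetry, in any dimension.

**Lemma 2.1.** *For every dataset, $k^*(X)\ge n(1/2-\Delta(X))$. Equivalently, $\varepsilon(X)-1/n\le\Delta(X)$.*

In the plane there is an inequality in the other direction.

**Proposition 2.2.** *If $X\subset R^2$ is in general position, then*
$$\Delta(X)\le C\sqrt{\varepsilon(X)}.$$
*If $P$ is a distribution on $R^2$ giving probability zero to every line, then $\Delta(P)\le C\,(1/2-\sup_x\Pi(x))^{1/2}$.*

No condition on moments or densities is needed. The square root cannot be improved.

**Proposition 2.3.** *Let $m$ and $h$ be positive integers. There is a dataset of $n=32m^2h$ points in general position in $R^2$ with*
$$\varepsilon(X)\le\frac1{m^2},\qquad \Delta(X)\ge\frac1{32m}.$$

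The example is a symmetric rectangular grid, together with a small cluster slightly off its center. The cluster fixes the center of any good approximation. The rows and columns confine most of the approximating mass to the grid sites, and no two sites lie on opposite rays from that center.

Taking $h=1$, we see that a planar dataset of depth $n/2-O(1)$ can be at distance of order $n^{-1/2}$ from symmetry. By Proposition 2.2 it can be no further away.

## 3. Deep datasets which are not nearly symmetric

In higher dimensions the situation changes completely.

**Proposition 3.1.** *Let $d\ge3$ and $n\ge\max(36,d+1)$. There is a dataset $X$ of $n$ points in general position in $R^d$ with*
$$k^*(X)\ge\frac{n-1}2-d,\qquad \Delta(X)\ge\frac1{36}-\frac1n.$$

Thus the depth is within $d+1$ of its upper bound $\lceil n/2\rceil$, for all large $n$, and yet the data stay a fixed distance from every angularly symmetric distribution. In particular they stay that far from every centrosymmetric one.

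Here is the idea for $d=3$. Consider the four octants in which $x_1x_2x_3>0$. None is opposite to another, yet each coordinate is positive in exactly two of them. Now take vectors in these octants whose coordinates have very different magnitudes. The sign of $u^Tx$ is then almost always the sign of a single term $u_jx_j$, so every plane through the origin can be made to split the vectors almost evenly.

It remains to make the asymmetry visible to the halfspace metric. For this we rescale most of the vectors into the four corners of the tetrahedron with vertices $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, $(-1,-1,1)$. Eight halfspaces then suffice to detect it. Nothing similar is possible in the plane, where two signs which are each balanced have a symmetric joint distribution.

Discreteness plays no role in the phenomenon.

**Corollary 3.2.** *For $d\ge3$ and every $\alpha>0$, there is a distribution $P$ on $R^d$, with a smooth density of compact support, such that $\Pi(0)\ge1/2-\alpha$ and $\Delta(P)\ge1/37$.*

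The constant 1/36 cannot be raised beyond 1/8 in any dimension.

**Lemma 3.3.** *If $X$ is in general position, then $\Delta(X)\le1/8+C\varepsilon(X)$.*

## 4. Stability in terms of the spread

The construction behind Proposition 3.1 uses ratios of coordinates which are exponential in $n$. Some such extravagance is unavoidable. Recall that $q=2\lfloor(d-1)/2\rfloor$.

**Proposition 4.1.** *If $X\subset R^d$ is in general position, then*
$$\Delta(X)\le C\Big[\varepsilon(X)\,\big(\log2\kappa(X)\big)^q\Big]^{1/(d(d-1))}.$$

For $d=2$ we have $q=0$, and this is the first assertion of Proposition 2.2. For integer data in $[-B,B]^d$, the spread is at most $CB^d$, so $\log2\kappa$ is at most a constant times the number of digits recorded.

The power of the logarithm is exactly right.

**Proposition 4.2.** *Let $d\ge3$. For all sufficiently large $L$, and every $n$ with $L^{2q}\le n\le e^L$, there is a dataset of $n$ points in general position in $R^d$ with*
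$$\kappa(X)\le e^{CL},\qquad\varepsilon(X)\le CL^{-q},\qquad\Delta(X)\ge c.$$

In short, $\varepsilon(\log2\kappa)^q\to0$ forces $\Delta\to0$, and the statement fails if $q$ is replaced by any smaller number. The exponent is 2 in dimensions 3 and 4, it is 4 in dimensions 5 and 6, and so on. The parity arises because only a product of an odd number of signs can distinguish $x$ from $-x$.

Proposition 4.1 has a population version.

**Corollary 4.3.** *Let $P$ be supported in the unit ball of $R^d$, with density at most $M$, where $M\ge2$. If $\sup_x\Pi(x)\ge1/2-\alpha$, with $0<\alpha\le1/2$, then*
$$\Delta(P)\le C\big[\alpha\,(\log(M/\alpha))^q\big]^{1/(d(d-1))}.$$

## 5. Discussion

### 5.1. Related results

The theorem of Rousseeuw and Struyf is a measure-theoretic form of Funk's characterization of symmetric convex bodies; see Nagy, Schütt and Werner (2019). For stability results of this kind for convex bodies, see Groemer (1996). We know of no earlier quantitative version, positive or negative, for datasets or for general distributions.

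The closest precedent for section 3 is due to Zaitsev (1994). He showed that two planar distributions can have uniformly close one-dimensional projections while their distribution functions differ substantially. If one is placed in the plane $x_3=1$ and the reflection of the other in $x_3=-1$, the mixture has depth near 1/2 and is asymmetric on cones. But the mixture is still close to a centrosymmetric distribution in the halfspace metric, so it does not answer our question. Lemma 6.5 supplies the further step, and Proposition 3.1 also brings the deficit down to order $1/n$.

Some of our tools are borrowed. Balancing halfspaces by alternating signs along a curve goes back to Gale (1956). Sign matrices with entries of rapidly growing size are the familiar realization of the oriented matroids of Lawrence and Weinberg (1981). The use of the Fourier transform to write a function as a mixture of halfspaces is as in Barron (1993).

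### 5.2. Testing for symmetry

Rousseeuw and Struyf (2002) proposed depth as a test statistic for angular symmetry. Take $d\ge3$ and $\alpha=n^{-1/2}$ in Corollary 3.2. By (A) of section 6.1, a sample of size $n$ from the resulting distribution has
$$depth(0;X)\ge n/2-O_P(n^{1/2}).$$
This is the bound which holds under exact symmetry, although here $\Delta(P)\ge1/37$. By contrast, $\Delta(P_n)$ estimates $\Delta(P)$ to within $O_P(n^{-1/2})$, uniformly in $P$.

### 5.3. Halfspace symmetry

Zuo and Serfling (2000) call $P$ halfspace symmetric if $\Pi(z)\ge1/2$ for some $z$. When there is no atom at $z$, this implies angular symmetry. Adjoining $2d+1$ copies of the origin to the dataset of Proposition 3.1 makes it halfspace symmetric. So, for $d\ge3$, an arbitrarily small atom permits a fixed distance between the two notions.

### 5.4. Open questions

The outer exponent $1/(d(d-1))$ in Proposition 4.1 is shown to be sharp only for $d=2$. We also do not know the best constant in Proposition 3.1, which lies between 1/36 and 1/8.

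## 6. Proofs

### 6.1. Notation and Background

We write $E_n$ for the average over the data, and put $\operatorname{sgn}0=0$. Two published results are used.

**(A)** For a sample of size $n$ from any distribution $P$ on $R^d$, $E\,\mu_H(P_n,P)\le Cn^{-1/2}$ (van der Vaart and Wellner, 1996, sections 2.6 and 2.14).

**(B)** Suppose finitely many hyperplanes carry nonnegative weights with total $W$, and let $r\ge1$. Then $R^d$ can be covered by at most $Cr^d$ full-dimensional polyhedra, each an intersection of at most $d+1$ closed halfspaces, so that the hyperplanes meeting the interior of any one polyhedron have total weight at most $W/r$. This is the cutting theorem of Chazelle and Friedman (1990); for the weighted form see Matoušek (1991).

An open halfspace is both the complement of a closed halfspace and an increasing union of closed halfspaces. Hence $\mu_H$ may be computed from either kind, and
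$$\mu_H(P,Q)=\sup_{H\text{ closed}}\big(P(H)-Q(H)\big).\tag{6.1}$$
Both $\Delta(P)$ and $\Pi(x)$ change by at most $\mu_H(P,P')$ when $P$ is replaced by $P'$.

If $Q$ is angularly symmetric about $z$, then
$$Q(H)\ge1/2\quad\text{for every closed halfspace }H\text{ containing }z,\tag{6.2}$$
$$Q(z+K)\le1/2\quad\text{for every Borel cone }K\text{ disjoint from }-K.\tag{6.3}$$

Suppose that every open halfspace with 0 on its boundary contains at least $k$ data points. Then $depth(0;X)\ge k$. The hypothesis survives multiplication of the points by positive scalars. By compactness of the unit sphere, it also survives sufficiently small perturbations. We use this to put examples into general position.

**Lemma 6.1.** *If $X$ is in general position and 0 is a deepest point, then $|E_n\operatorname{sgn}(u^TX)|\le2\varepsilon(X)$ for all $u$.*

**Proof.** If $u$ is orthogonal to no nonzero data point, each open side of $u^Tx=0$ contains at least $k^*-1$ points. The two counts therefore differ by at most $n-2(k^*-1)=2n\varepsilon$. For arbitrary $u$, take $w$ orthogonal to no nonzero data point, and $\eta$ small. On the data, $\operatorname{sgn}(u^Tx)$ is the average of the two functions $\operatorname{sgn}((u\pm\eta w)^Tx)$, to which the first case applies. ∎

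Define the *cone asymmetry* $a(X)$ as the supremum of $|P_n(K)-P_n(-K)|$ over cones $K=\{\ell_1>0,\dots,\ell_d>0\}$, where the $\ell_j$ are linear forms vanishing at no nonzero data point. Expanding $\prod_j(1+\operatorname{sgn}\ell_j)/2$ gives
$$P_n(K)-P_n(-K)=2^{1-d}\sum_{T\subset\{1,\dots,d\},\ |T|\text{ odd}}E_n\prod_{j\in T}\operatorname{sgn}\ell_j(X).\tag{6.4}$$

### 6.2. Proofs for Section 2

**Proof of Lemma 2.1.** By (6.2), the center of an angularly symmetric $Q$ has depth at least $n(1/2-\mu_H(P_n,Q))$. Take the infimum over $Q$. ∎

The next three lemmas hold in every dimension, for $X$ in general position. They are used again in section 6.4. For a function $\varphi$ on $R^d\setminus\{0\}$, write
$$A(\varphi)=\frac1n\sum_{X_i\ne0}\big(\varphi(X_i)-\varphi(-X_i)\big).$$

**Lemma 6.2.** *There is a finite convex combination $f=\sum_Sw_S1_S$, each $S$ being an intersection of at most $d+1$ closed halfspaces, such that $F(x)=\max_{r>0}f(rx)$ satisfies $\Delta(X)\le A(F)/2$.*

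**Proof.** We first reduce to a finite family of test sets. Let $H=\{h\ge0\}$, with $h$ affine. Consider the cone of affine functions $g$ which are $\ge0$, $=0$ or $\le0$ at each $X_i$ according as $h(X_i)$ is positive, zero or negative. This polyhedral cone is pointed, because the data span $R^d$. By Carathéodory's theorem, $h$ is a positive combination of generators $g_1,\dots,g_l$ of at most $d+1$ of its extreme rays.

The set $S=\{g_1\ge0,\dots,g_l\ge0\}$ lies in $H$ and contains every data point of $H$. As $H$ varies, only finitely many cones occur, and hence only finitely many sets $S$. By (6.1), every $Q$ satisfies
$$\mu_H(P_n,Q)\le\max_S\big(P_n(S)-Q(S)\big).$$

The distributions which are angularly symmetric about 0 form a convex set, so their vectors $(Q(S))_S$ form a convex set in a finite-dimensional space. By the minimax theorem there are weights $w_S\ge0$, summing to 1, such that $f=\sum w_S1_S$ satisfies
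$$\Delta(X)\le E_nf(X)-\int f\,dQ$$
for all such $Q$.

Now choose $Q$. For each $X_i\ne0$, put mass $1/(2n)$ at a maximizer of $f$ on the open ray through $X_i$, and the same mass at a maximizer on the opposite ray. A data point at 0 keeps its mass. This $Q$ is angularly symmetric about 0. Since $f(X_i)\le F(X_i)$ for $X_i\ne0$, the right side is at most $A(F)/2$. ∎

**Lemma 6.3.** *If $\varphi(x)$ depends only on the signs of $N\ge1$ linear forms, then $|A(\varphi)|\le CN^{d-1}a(X)\sup|\varphi|$.*

**Proof.** Let $Z$ be the set of nonzero points among the $\pm X_i$, and let $w$ be a linear form with no zero in $Z$. Replace each form $\ell$ by the two forms $\ell\pm\eta w$, with $\eta$ small. The new forms have no zeros in $Z$, and their signs there determine the old signs. Add $d$ further forms with no zeros in $Z$, and perturb slightly so that any $d$ forms are linearly independent.

The resulting hyperplanes divide the unit sphere into cells. There are $O(N^{d-1})$ vertices, each on exactly $d-1$ hyperplanes. The barycentric subdivision therefore gives $O(N^{d-1})$ full-dimensional simplicial cones.

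Apply a generic linear map near the identity to this whole subdivision. Then no facet hyperplane meets $Z$, and no point of $Z$ has changed its cell. On the points of $Z$ in each open cone $K$, the function $\varphi$ has a constant value $\varphi_K$. Hence
$$A(\varphi)=\sum_K\varphi_K\big(P_n(K)-P_n(-K)\big),$$
where cones containing no point of $Z$ contribute nothing. ∎

**Lemma 6.4.** $\Delta(X)\le C\,a(X)^{1/(d(d-1))}$.

**Proof.** Take $f$ and $F$ from Lemma 6.2. Give the weight $w_S$ to each of the hyperplanes defining $S$. The total weight is at most $d+1$. For $j=0,1,2,\dots$, apply (B) with $r=2^j$. Consider all relatively open faces $\tau$ of the resulting polyhedra, including their interiors. There are $O(2^{jd})$ of these, and they cover $R^d$.

A hyperplane which meets $\tau$ without containing it has points of $\tau$ strictly on both sides, so it meets the interior of the corresponding polyhedron. Thus $f$ varies by at most $(d+1)2^{-j}$ on $\tau$. Let $F_j(x)$ be the largest value of $\max_\tau f$ among the faces $\tau$ which meet the open ray through $x$. Then
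$$F\le F_j\le F+(d+1)2^{-j}.$$

Whether the ray through $x$ meets $\tau$ is decided by the signs of at most $C$ linear forms in $x$. To see this, write down the conditions for $x/t\in\tau$, multiply by $t$, and eliminate $t>0$. So $F_j-F_{j-1}$ depends on the signs of $O(2^{jd})$ forms, and is bounded by $C2^{-j}$. Also $0\le F_0\le1$.

Put $D=d(d-1)\ge2$. By Lemma 6.3, for every $J\ge0$,
$$A(F)\le C2^{-J}+|A(F_0)|+\sum_{j=1}^J|A(F_j-F_{j-1})|\le C2^{-J}+C\,a(X)\,2^{J(D-1)}.$$
Choose $2^J$ within a factor of 2 of $a(X)^{-1/D}$, or let $J\to\infty$ if $a(X)=0$. ∎

**Proof of Proposition 2.2.** Put the origin at a deepest point. When $d=2$, the sets $T$ in (6.4) are singletons, so Lemma 6.1 gives $a(X)\le2\varepsilon(X)$. Now apply Lemma 6.4.

If $P$ gives probability zero to lines, its samples are almost surely in general position. By (A) we can choose samples with $\mu_H(P_n,P)\to0$. Along these, $\Delta(X)\to\Delta(P)$ and $\varepsilon(X)\to1/2-\sup\Pi$. ∎

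**Proof of Proposition 2.3.** The points $(\pm2^i,\pm3^j)$, $1\le i,j\le m$, form $2m^2$ antipodal pairs on distinct lines through 0. Translate them by $(\tau,0)$, with $\tau>0$ small, and call the results *sites*. If $\tau$ is small enough, then:

(i) every open halfplane with 0 on its boundary contains a site from each pair, with at most one exception;

(ii) no two sites are collinear with 0.

Choose $\eta>0$ small. Consider the closed squares of half-side $\eta$, with sides parallel to the axes, centered at the sites and at 0. Let $G$ be the union of the squares at the sites. By (ii), we may assume that no segment with endpoints in $G$ meets the central square. We may also assume that $G$ is the intersection of two sets: a union of $2m$ disjoint vertical strips, and a union of $2m$ disjoint horizontal strips.

For each site $v$, put $7h$ data points at $v$ and $h$ data points at $\lambda v$. Here $\lambda>0$ is so small that $\lambda v$ is interior to the central square. Perturb into general position. By (i), $k^*\ge8h(2m^2-1)$. Hence $\varepsilon\le1/(4m^2)+1/n\le1/m^2$.

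Let $Q$ be angularly symmetric about $z$, and put $\delta=\mu_H(P_n,Q)$. If $z$ is outside the central square, some halfplane parallel to an axis contains $z$ and at most $7n/16$ data points. By (6.2), $\delta\ge1/16$.

Suppose instead that $z$ is in the central square. The $Q$-mass of a strip differs from its $P_n$-mass by at most $2\delta$. So each of the two unions of strips has $Q$-mass at least $7/8-4m\delta$, and $Q(G)\ge3/4-8m\delta$. But the cone generated by $G-z$ is disjoint from its negative, so $Q(G)\le1/2$ by (6.3). Thus $\delta\ge1/(32m)$. ∎

### 6.3. Proofs for Section 3

The next lemma turns an asymmetry of signs into distance in the halfspace metric.

**Lemma 6.5.** *Let $p$ be odd, $3\le p\le d$. Let $V_1,\dots,V_n\in R^d$ satisfy $V_{i1}V_{i2}\cdots V_{ip}>0$. Let $I$ be a set of $\gamma n$ indices, $0<\gamma<1/2$. Suppose that for each $j\le p$, neither sign of $V_{ij}$ occurs for more than $((1-\gamma)/2+\beta)n$ indices $i\notin I$. Define*
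$$\rho_i=\Big(\sum_{j\le p}|V_{ij}|-\min_{j\le p}|V_{ij}|\Big)^{-1}\quad(i\notin I),\qquad\theta=\frac12\min_{i\notin I,\ j\le p}\rho_i|V_{ij}|,$$
$$\rho_i=\frac{\theta}{4\max_{j\le p}|V_{ij}|}\quad(i\in I).$$
*If each coordinate of $X_i$ is within $\theta/(4p)$ of the same coordinate of $\rho_iV_i$, then*
$$\Delta(X)\ge\min\Big\{\frac\gamma2-\beta,\ \frac{1/2-\gamma}{2^{p-1}(p+1)}\Big\}.$$

**Proof.** Call $s\in\{-1,1\}^p$ *even* if $\prod s_j=1$, and *odd* otherwise. Write $s\cdot x=\sum_{j\le p}s_jx_j$.

Let $i\notin I$, let $s$ be the even sign vector of $V_i$, and put $m_i=\rho_i\min_{j\le p}|V_{ij}|$. Then $2\theta\le m_i\le1/(p-1)$. We have $s\cdot\rho_iV_i=1+m_i$, while $t\cdot\rho_iV_i\le1-m_i$ for every odd $t$. Therefore $X_i$ has the same sign vector $s$, and
$$s\cdot X_i>1+\theta,\qquad t\cdot X_i<1\quad\text{for all odd }t.\tag{6.5}$$
For $i\in I$, we have $|X_{ij}|\le\theta/2$ for $j\le p$. Since $p\theta/2<1$, the second part of (6.5) holds for these points too.

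Let $Q$ be angularly symmetric about $z$, and put $\delta=\mu_H(P_n,Q)$. Suppose $z_j>\theta/2$ for some $j\le p$. The halfspace $\{x_j\ge z_j\}$ contains no $X_i$ with $i\in I$, so its $P_n$-mass is at most $(1-\gamma)/2+\beta$. By (6.2), $\delta\ge\gamma/2-\beta$. The same holds if $z_j<-\theta/2$. So we may assume that $|z_j|\le\theta/2$ for all $j\le p$.

For even $s$, let $s^{(j)}$ be $s$ with its $j$-th sign reversed, and put
$$G_s=\{x:\ s\cdot x>1+\theta,\ \ s^{(j)}\cdot x\le1\text{ for }j=1,\dots,p\}.$$
Each halfspace $\{s^{(j)}\cdot x>1\}$ is empty of data. Hence
$$Q(G_s)\ge P_n(s\cdot x>1+\theta)-(p+1)\delta.$$
On $G_s$, subtracting the defining inequalities gives $s_jx_j>\theta/2$, and so $s_j(x_j-z_j)>0$ for each $j\le p$. The $2^{p-1}$ sets $G_s$ are therefore disjoint, and they lie in $z+K$, where $K=\{x_1\cdots x_p>0\}$. As $p$ is odd, $K$ is disjoint from $-K$. Summing over $s$, and using (6.3) and (6.5),
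$$1/2\ \ge\ \sum_sQ(G_s)\ \ge\ 1-\gamma-2^{p-1}(p+1)\delta.\qquad∎$$

**Proof of Proposition 3.1.** Define signs $s_{ij}$ as follows. As $i$ increases, $(s_{i1},s_{i2},s_{i3})$ cycles through
$$(+,+,+),\quad(+,-,-),\quad(-,+,-),\quad(-,-,+).$$
For $j>3$, put $s_{ij}=(-1)^i$. Among any $l$ consecutive entries of column $j$, each sign occurs at least $(l-2)/2$ times if $j\in\{1,3\}$, and at least $(l-1)/2$ times otherwise. Put
$$V_{ij}=s_{ij}\,9^{(j-1)i},\qquad1\le i\le n,\quad1\le j\le d.$$

Fix $u\ne0$. For each $j$ with $u_j\ne0$, consider the linear function $t\mapsto\log_9|u_j|+(j-1)t$. The upper envelope of these functions has at most $d-1$ breakpoints. Discard the indices $i$ at distance less than 1/2 from a breakpoint. At most $d-1$ indices are discarded.

For any remaining $i$, a single function, say the $j$-th, is maximal throughout $[i-1/2,\,i+1/2]$. It follows that
$$|u_{j'}V_{ij'}|\le3^{-|j-j'|}\,|u_jV_{ij}|\quad\text{for all }j'\ne j.$$
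These factors sum to less than 1, so $\operatorname{sgn}(u^TV_i)=s_{ij}\operatorname{sgn}u_j$. The remaining indices associated with a given $j$ are consecutive. Therefore
$$\#\{i:u^TV_i>0\}\ \ge\ \frac{n-(d-1)-(d+2)}2=\frac{n-1}2-d.$$

Apply Lemma 6.5 with $p=3$, with $I$ the first $\lceil n/18\rceil$ indices, and with $\beta=1/n$. Choose the $X_i$ in general position, and so close to the $\rho_iV_i$ that the last bound persists. Then $depth(0;X)\ge(n-1)/2-d$. Since $1/18\le\gamma\le1/18+1/n$, both terms in the minimum of Lemma 6.5 are at least $1/36-1/n$. ∎

**Proof of Corollary 3.2.** Take the dataset just constructed, with $n$ large. Convolve $P_n$ with a smooth density supported in a small ball. By general position, the ball can be taken so small that no hyperplane meets more than $d$ of its translates to the data points. The result $P$ satisfies $\mu_H(P,P_n)\le d/n$, which suffices. ∎

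**Proof of Lemma 3.3.** Put the origin at a deepest point, and scale the data into the unit ball. Choose $\eta\in(0,1)$ so that every slab $\{|u^Tx|\le\eta\}$, $|u|=1$, contains at most $d$ data points. By Lemma 6.1 and the bound $1/n\le2\varepsilon$,
$$P_n(u^Tx>t)=1/2+O(\varepsilon)\quad\text{for }0\le t\le\eta.$$
Let $P'$ and $P''$ be the empirical distributions of the points $-\eta X_i$ and $-X_i/\eta$. Then $Q=P_n/2+P'/4+P''/4$ is angularly symmetric about 0.

By complements and limits, it is enough to consider $H=\{u^Tx>t\}$ with $|u|=1$ and $t\ge0$. Each of $P_n(H)$, $P'(H)$, $P''(H)$ is at most $1/2+O(\varepsilon)$.

- If $t<\eta$, both $P_n(H)$ and $P''(H)$ equal $1/2+O(\varepsilon)$.
- If $\eta\le t\le1$, then $P'(H)=0$ and $P''(H)=1/2+O(\varepsilon)$.
- If $t>1$, then $P_n(H)=P'(H)=0$.

In each case $|Q(H)-P_n(H)|\le1/8+O(\varepsilon)$. ∎

### 6.4. Proofs for Section 4

To bound the products in (6.4), we write them as mixtures of single signs.

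**Lemma 6.6.** *Let $p\le d$ be odd and $B\ge1$. There is a signed measure $W$ on $R^p$, of total variation at most $C(\log2B)^{p-1}$, such that*
$$\Psi(y)=\int\operatorname{sgn}(v^Ty)\,W(dv)$$
*has the following properties. It satisfies $|\Psi|\le1$ everywhere. Moreover, $\Psi(y)=\prod_j\operatorname{sgn}y_j$ whenever $y_1\ne0$ and $1/B\le|y_j/y_1|\le B$ for all $j$.*

**Proof.** The case $p=1$ is trivial, so let $p\ge3$. Choose a smooth odd function $g$ on $R$ which is nonnegative on $(0,\infty)$, vanishes unless $1\le|t|\le2$, and has $\int_0^\infty g(\lambda)\,d\lambda/\lambda=1$. Then
$$\int_0^\infty g(\lambda t)\,\frac{d\lambda}\lambda=\operatorname{sgn}t.\tag{6.6}$$

Since $p$ is odd, $G(y)=\prod_jg(y_j)$ is an odd function. It is smooth and has compact support, so $G(y)=\int\sin(\xi^Ty)\,\omega(\xi)\,d\xi$ for some integrable $\omega$. The integrals of $\sin(\lambda t)/\lambda$ over subintervals of $(0,\infty)$ are uniformly bounded, and tend to $(\pi/2)\operatorname{sgn}t$ as the interval expands. By dominated convergence,
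$$\Phi(y):=\int_0^\infty G(\lambda y)\,\frac{d\lambda}\lambda=\frac\pi2\int\operatorname{sgn}(\xi^Ty)\,\omega(\xi)\,d\xi.$$
Define
$$\Psi(y)=\int_{[1/(2B),\,2B]^{p-1}}\Phi(y_1,\lambda_2y_2,\dots,\lambda_py_p)\prod_{j=2}^p\frac{d\lambda_j}{\lambda_j}.$$
This has the required form, with total variation at most $(\pi/2)\|\omega\|_1(2\log2B)^{p-1}$.

If the integral were extended over all positive $\lambda_j$, it would equal $\prod\operatorname{sgn}y_j$. This follows from (6.6) by the substitution $\mu_1=\lambda$, $\mu_j=\lambda\lambda_j$. For fixed $y$ the integrand does not change sign, so $|\Psi|\le1$. Finally, the integrand vanishes unless $\lambda_j|y_j/y_1|\in[1/2,2]$ for all $j\ge2$. Under the stated condition on $y$, the truncation therefore has no effect. ∎

**Proof of Proposition 4.1.** By affine invariance, assume that 0 is a deepest point, and that a largest simplex on the data is a translate of the standard simplex. By maximality, the barycentric coordinates of each data point with respect to this simplex lie in $[-1,1]$. Since 0 is in the convex hull of the data, $|X_i|\le C$ for all $i$.

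Every simplex on the data has volume at least $1/(d!\,\kappa)$. So for a suitable $c$, and any linear form $\ell$ of norm 1, at most $d$ data points satisfy $|\ell(x)|<c/\kappa$.

Let $\ell_1,\dots,\ell_p$ be forms of norm 1, with $p\le d$ odd; thus $p-1\le q$. For all but at most $pd$ data points, the vector $y=(\ell_1(X_i),\dots,\ell_p(X_i))$ satisfies the condition of Lemma 6.6 with $B=C\kappa$. Each $v^Ty$ is a linear form in $X_i$, so Lemma 6.1 gives
$$\Big|E_n\prod_{j\le p}\operatorname{sgn}\ell_j(X)\Big|\le C(\log2B)^{p-1}\,2\varepsilon+\frac{2pd}n\le C\varepsilon\,(\log2\kappa)^q.$$
By (6.4), $a(X)$ obeys the same bound. Apply Lemma 6.4. ∎

For the matching example, let $d\ge3$ and put $p=q+1$, the largest odd integer not exceeding $d$. Let $V$ be the random vector with coordinates $V_j=S_jR_j$. Here the $\log R_j$ are independent and uniform on $[0,L]$. Independently of them, $S$ is uniform on $\{s\in\{-1,1\}^d:s_1\cdots s_p=1\}$.

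**Lemma 6.7.** *For every $u$, $|E\operatorname{sgn}(u^TV)|\le CL^{-q}$.*

**Proof.** Let $\sigma$ be uniform on $\{-1,1\}^d$ and independent of the $R_j$. The law of $S$ has density $1+\sigma_1\cdots\sigma_p$ relative to that of $\sigma$. By symmetry the constant term contributes nothing, so
$$E\operatorname{sgn}(u^TV)=E\Big[\sigma_1\cdots\sigma_p\operatorname{sgn}\Big(\sum_j\sigma_ju_jR_j\Big)\Big].$$
This is zero if $u_j=0$ for some $j\le p$, so assume otherwise.

Put $b_j=|u_j|R_j$, and let $j_0$ be the index of the smallest of $b_1,\dots,b_p$. Given the $R_j$, the expectation vanishes unless reversing $\sigma_{j_0}$ can change the sign of the sum. This requires that some signed sum of the $b_j$, $j\ne j_0$, have absolute value at most $b_{j_0}$. We bound the probability of that event.

Fix $j_1\le p$, and condition on all $b_j$ with $j\ne j_1$. Let $b_-$ and $b_+$ be the least and the greatest of those with $j\le p$. If the event occurs and $b_{j_1}$ is the largest of $b_1,\dots,b_p$, then $b_{j_1}\ge b_+$, and $b_{j_1}$ lies in one of $2^{d-2}$ intervals of length $2b_-$. Its density on $[b_+,\infty)$ is at most $1/(Lb_+)$. The conditional probability is therefore at most $2^{d-1}b_-/(Lb_+)$.

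The $p-1$ variables $t_j=\log b_j$, $j\le p$, $j\ne j_1$, are independent, with densities at most $1/L$. If $t_i$ is the largest of them, then
$$b_-/b_+\le\prod_{j\ne i}\exp\Big(-\frac{t_i-t_j}{p-2}\Big),$$
the product running over the other $p-2$ variables. Integrating over $t_j\le t_i$, and summing over $i$,
$$E(b_-/b_+)\le(p-1)\Big(\frac{p-2}L\Big)^{p-2}.$$
Summing over $j_1$ gives the bound $CL^{-(p-1)}$. ∎

**Proof of Proposition 4.2.** Let $|u|=1$. Some $|u_j|$ is at least $d^{-1/2}$, and $R_j$ has density at most $1/L$. So $u^TV$ has density at most $\sqrt d/L$. Together with Lemma 6.7, this gives
$$\Pr(u^TV>e^{-L})\ge1/2-CL^{-q}.$$

Let $I$ be the first $\lceil n/4\rceil$ indices. By (A), there is a realization $V_1,\dots,V_n$ for which both the full sample and the subsample $i\notin I$ are within $Cn^{-1/2}\le CL^{-q}$ of the law of $V$ in the halfspace metric. Then
$$\#\{i:u^TV_i>e^{-L}\}\ge(1/2-CL^{-q})\,n\quad\text{for all unit }u.\tag{6.7}$$
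Each $S_j$ is symmetric, so Lemma 6.5 applies with $\beta=CL^{-q}$. All coordinates of the $V_i$ have absolute value in $[1,e^L]$. Hence $\theta$ and all the $\rho_i$ lie in $[e^{-CL},1]$.

Let $\eta=e^{-C'L}$, where $C'$ is a sufficiently large constant. Choose the $X_i$ one at a time, with $X_i$ in the cube of half-side $\eta$ centered at $\rho_iV_i$. At most $n^d$ flats are spanned by $d$ or fewer of the points already chosen. A volume comparison lets us take $X_i$ at distance at least $c\eta n^{-d}$ from all of them.

Every simplex on the data then has volume at least $(c\eta n^{-d})^d/d!$. Since $n\le e^L$ and $|X_i|\le Ce^L$, the data are in general position, with $\kappa\le e^{CL}$.

For $C'$ large, $u^TV_i>e^{-L}$ implies $u^TX_i>0$. So (6.7) gives $\varepsilon(X)\le CL^{-q}$. Also $\eta\le\theta/(4p)$, and Lemma 6.5 gives $\Delta(X)\ge c$ once $L$ is large. ∎

**Proof of Corollary 4.3.** Take a sample of size $n=\max(d+1,\lceil\alpha^{-2}\rceil)$ from $P$. By (A), $\mu_H(P_n,P)\le C\alpha$ with probability at least 3/4.

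A given sample point lies within distance $t$ of the flat spanned by $d$ or fewer given other points with probability at most $CMt$. Take $t=c/(Mn^{d+1})$. With probability at least 3/4, none of these events occurs. The sample is then in general position, and $\kappa\le C(Mn^{d+1})^d$.

Choose a sample with both properties. It has $\varepsilon(X)\le C\alpha$ and $\log2\kappa\le C\log(M/\alpha)$. The result follows from Proposition 4.1 and the inequality $\Delta(P)\le\Delta(X)+C\alpha$. ∎
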